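\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}

\begin{document}
\title{Why Conditioning Strengthens Han's Inequality:\\ A Proof with One Random Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jakhar, Kurri, Chillara, and Prabhakaran (2026) showed that Han's upper bound for a submodular function vanishing on the empty set can only improve if one first conditions on part of the ground set. They also determined the cases of equality. Their proof rests on Han's inequality, the monotonicity of Han's subset averages, two Vandermonde convolutions, and earlier characterizations of equality.

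In this paper, we give a short proof of their theorem, with all its equality conditions, that needs none of these tools. We read the subsets appearing in the two bounds off a single random permutation. The comparison then takes one application of the chain rule, and the equality conditions come from the same step. For positive definite matrices, the argument gives their strengthening of Sz\'asz's inequality directly from Schur complements.
\end{abstract}

\section{Introduction}
Submodularity expresses the idea that an element contributes less to a large set than to a small one~\cite{Fujishige05}. The joint entropy of a set of random variables has this property, as does the logarithm of a principal minor of a positive definite matrix. Han's inequality~\cite{Han78} bounds the value of such a function on the whole ground set in terms of its values on the $k$-element subsets. As Dembo \emph{et al.}~\cite{DemboCT91} explain, its determinantal form is Sz\'asz's inequality, which reduces to Hadamard's inequality when $k=1$.

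Ky Fan~\cite{Fan55} improved Hadamard's inequality by applying it to a Schur complement, an operation that corresponds to conditioning. Jakhar \emph{et al.}~\cite[Theorem~4]{JakharKCP26} extended this improvement to every $k$ and every submodular $f$ with $f(\emptyset)=0$. Theirs is the only earlier proof known to us. It sorts the $k$-element subsets by how many elements they share with the conditioning set, which produces two triple sums. One is estimated by the monotonicity of Han's averages and the other by Han's inequality, and each is then collapsed by Vandermonde's identity. Equality is traced through three separate estimates, using \cite[Theorem~6.1]{Han78} and \cite[Theorem~4]{JakharKCP25}. A later paper by the same authors~\cite{JakharKCP26b} treats equality in a different conditional form of Han's inequality, due to Madiman and Tetali~\cite{MadimanT10}.

We replace this computation by a coupling. The paper contributes the following.
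\begin{itemize}[leftmargin=*]
\item We prove \cite[Theorem~4]{JakharKCP26} in full, starting from the definition of submodularity (Theorem~\ref{thm:main}). Both inequalities and both equality characterizations come from averaging one chain-rule bound.
\item We deduce the strengthened Sz\'asz inequality for positive definite matrices~\cite[Theorem~6]{JakharKCP26}, with its equality conditions, without passing through Gaussian entropies (Theorem~\ref{thm:szasz}).
\end{itemize}
The companion inequality for partitions~\cite[Theorem~5]{JakharKCP26} already has a short proof, and we do not revisit it.

Our ingredients are classical. The chain-rule bound is Edmonds' greedy construction~\cite{Edmonds70}. Averaging it is the method behind the proof of Shearer's lemma by Llewellyn and Radhakrishnan~\cite{Radhakrishnan03} and its extension in~\cite{MadimanT10}. With unequal inclusion probabilities, as here, the averaged bound is the one supplied by the Lov\'asz extension~\cite{Lovasz83}. Sampling from two sets through a common permutation is familiar from min-wise hashing~\cite{Broder97}. What we add is the observation that this coupling produces exactly the weights needed to compare the two Han bounds.

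\section{Preliminaries}
\textit{Notation}: Write $[a:b]=\{a,\ldots,b\}$, which is empty if $a>b$. Throughout, $1\le k\le p\le n$ are integers, and
\[
P=[1:p],\qquad Q=[p+1:n].
\]
A $k$-subset is a subset with $k$ elements. For a set $W$ of integers, $W_{>i}=\{j\in W:j>i\}$. In the argument of a set function we abbreviate $\{i\}$ to $i$, and we put $f(A\mid B)=f(A\cup B)-f(B)$. For a matrix $K$, the submatrix with rows $A$ and columns $B$ is $K(A,B)$, and $K(A)=K(A,A)$. Determinants are written $|K|$, with $|K(\emptyset)|=1$.

\begin{definition}[Submodularity and Modularity~\cite{Fujishige05}]
We call $f:2^{[1:n]}\to\mathbb{R}$ submodular if, for all $A,B\subseteq[1:n]$,
\begin{align}\label{eq:sub}
f(A\cup B)+f(A\cap B)\le f(A)+f(B).
\end{align}
We call $f$ modular on $W$ if $f(A)=\sum_{i\in A}f(i)$ for every $A\subseteq W$.
\end{definition}

Applying \eqref{eq:sub} to $A\cup\{i\}$ and $B$ gives
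\begin{align}\label{eq:cond}
f(i\mid A)\ge f(i\mid B)\qquad\text{for } A\subseteq B,\ i\notin B.
\end{align}
The next lemma combines two textbook facts: the greedy lower bound, and the closure under union and intersection of the sets where that bound is attained~\cite{Edmonds70}, \cite[Chapter~44]{Schrijver03}. We prove it in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:chain}
Let $f$ be submodular with $f(\emptyset)=0$, let $W\subseteq[1:n]$, and define
\[
m(A)=\sum_{i\in A}f(i\mid W_{>i}),\qquad A\subseteq W.
\]
\begin{enumerate}[leftmargin=*]
\item We have $f(A)\ge m(A)$, with equality if $A=W_{>j}$ for some $j\ge0$.
\item Suppose $1\le k<|W|$. Then $f=m$ on all $k$-subsets of $W$ if and only if $f$ is modular on $W$.
\end{enumerate}
\end{lemma}

\section{The Strengthened Han Inequality for Submodular Functions}
Han's bound is an average over the $k$-subsets $U$ of $[1:n]$, whereas the conditional bound is an average over the $k$-subsets $S$ of $P$. To compare them, list $[1:n]$ in random order. Take $U$ to be the first $k$ entries, and $S$ to be the first $k$ entries that belong to $P$. Then $U\subseteq S\cup Q$, so Lemma~\ref{lem:chain} with $W=S\cup Q$ bounds $f(U)$ from below. The average of this bound is \eqref{eq:second} in the following theorem.

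\begin{theorem}[{\cite[Theorem~4]{JakharKCP26}}]\label{thm:main}
If $f:2^{[1:n]}\to\mathbb{R}$ is submodular, $f(\emptyset)=0$, and $1\le k\le p\le n$, then
\begin{align}
f([1:n])&\le f(Q)+\frac{1}{\binom{p-1}{k-1}}\sum_{\substack{S\subseteq P\\|S|=k}}f(S\mid Q)\label{eq:first}\\
&\le\frac{1}{\binom{n-1}{k-1}}\sum_{\substack{U\subseteq[1:n]\\|U|=k}}f(U).\label{eq:second}
\end{align}
Inequality \eqref{eq:first} is an identity when $k=p$. When $k<p$, it is an equality exactly when $f(\cdot\mid Q)$ is modular on $P$.

\noindent Inequality \eqref{eq:second} is an identity when $p=n$. When $p<n$, the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \eqref{eq:second} is an equality;
\item $f$ is modular on $S\cup Q$ for every $k$-subset $S$ of $P$;
\item $f$ is modular on $Q$, and every $A\subseteq P$ with $|A|\le k$ satisfies $f(A)=\sum_{i\in A}f(i)$ and $f(A\cup Q)=f(A)+f(Q)$.
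\end{enumerate}
\end{theorem}

\begin{remark}
Condition (c) collects the three conditions (i)--(iii) of \cite[Theorem~4]{JakharKCP26}, and (b) is the form in which they arise in our proof. For the joint entropy of $X_1,\ldots,X_n$, assumed finite on all subsets, (b) says that the variables indexed by each $S\cup Q$ are mutually independent.
\end{remark}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The proof obtains \eqref{eq:second} as a sum of inequalities, one for each $S$. Here is a small instance.

\begin{example}
Let $n=4$, $p=3$, and $k=2$. Given $S=\{1,2\}$, the set $U$ is $\{1,2\}$, $\{1,4\}$, or $\{2,4\}$, with probabilities $\frac12,\frac14,\frac14$. The resulting inequality is
\begin{multline*}
2f(\{1,2\})+f(\{1,4\})+f(\{2,4\})\\
\ge 2f(4)+3f(\{1,2\}\mid 4).
\end{multline*}
Adding its analogues for $S=\{1,3\}$ and $S=\{2,3\}$ and dividing by $6$ gives \eqref{eq:second}.
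\end{example}

\section{The Strengthened Sz\'asz Inequality for Matrix Determinants}
The choice $f(A)=\ln|K(A)|$ turns Theorem~\ref{thm:main} into a statement about principal minors.

\begin{theorem}[{\cite[Theorem~6]{JakharKCP26}}]\label{thm:szasz}
If $K$ is an $n\times n$ positive definite matrix and $1\le k\le p\le n$, then
\begin{align}
|K|&\le|K(Q)|\bigg(\prod_{S\subseteq P:\,|S|=k}\frac{|K(S\cup Q)|}{|K(Q)|}\bigg)^{1/\binom{p-1}{k-1}}\label{eq:det1}\\
&\le\bigg(\prod_{U\subseteq[1:n]:\,|U|=k}|K(U)|\bigg)^{1/\binom{n-1}{k-1}}.\label{eq:det2}
\end{align}
These are identities when $k=p$ and when $p=n$, respectively. When $k<p$, \eqref{eq:det1} is an equality exactly when
\[
M=K(P)-K(P,Q)K(Q)^{-1}K(Q,P)
\]
is diagonal, where $M=K$ if $Q=\emptyset$. When $p<n$, \eqref{eq:det2} is an equality exactly when $K(P,Q)=0$ and $K(Q)$ is diagonal (if $k=1$), or when $K$ is diagonal (if $k\ge2$).
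\end{theorem}

\begin{remark}
Jakhar \emph{et al.}~\cite[Remark~6]{JakharKCP26} derive \eqref{eq:det1} from Schur complements and note that they have no such derivation of \eqref{eq:det2}. Our argument can be read in those terms. For $W=S\cup Q$, the numbers $e^{f(i\mid W_{>i})}$ are scalar Schur complements: they are the pivots of Gaussian elimination on $K(W)$, performed from the largest index down. Lemma~\ref{lem:chain} says that $|K(U)|$ is at least the product of the pivots indexed by $U$. The geometric mean of these bounds over all permutations yields \eqref{eq:det2}.
\end{remark}

Theorem~\ref{thm:szasz} is proved in Appendix~\ref{app:szasz}.

\appendices

\section{Proof of Lemma~\ref{lem:chain}}\label{app:lemma}
Telescoping (the chain rule) and \eqref{eq:cond} give
\[
f(A)=\sum_{i\in A}f(i\mid A_{>i})\ge\sum_{i\in A}f(i\mid W_{>i})=m(A).
\]
If $A=W_{>j}$, the two sums agree term by term. This proves part~1.

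The function $f-m$ is nonnegative and submodular on the subsets of $W$. By \eqref{eq:sub}, the sets on which it vanishes are therefore closed under union and intersection. If $1\le k<|W|$, each singleton in $W$ is the intersection of the $k$-subsets containing it. So if $f=m$ on the $k$-subsets, then $f=m$ on the singletons, hence on all subsets, and $f$ is modular on $W$. Conversely, if $f$ is modular on $W$, then $f(i\mid W_{>i})=f(i)$ for $i\in W$, so $f=m$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
List $[1:n]$ in uniformly random order. Let $\bU$ be the set of the first $k$ entries, and let $\bS$ be the set of the first $k$ entries that belong to $P$. These are uniformly distributed $k$-subsets of $[1:n]$ and of $P$, respectively, and $\bU\subseteq\bS\cup Q$. Since $\binom nk=\frac nk\binom{n-1}{k-1}$, and likewise for $p$, inequalities \eqref{eq:first} and \eqref{eq:second} read
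\[
f(Q)+f(P\mid Q)\le f(Q)+\frac pk\,\E f(\bS\mid Q)\le\frac nk\,\E f(\bU).
\]

\emph{Inequality \eqref{eq:first} and its equality condition.}
The function $f(\cdot\mid Q)$ on the subsets of $P$ vanishes at $\emptyset$ and is submodular, by \eqref{eq:sub} for $A\cup Q$ and $B\cup Q$. Lemma~\ref{lem:chain} for this function, with $W=P$, gives
\[
\E f(\bS\mid Q)\ge\E\, m(\bS)=\frac kp\,m(P)=\frac kp\,f(P\mid Q).
\]
If $k=p$, then $\bS=P$ and equality holds. If $k<p$, part~2 of the lemma shows that equality holds exactly when $f(\cdot\mid Q)$ is modular on $P$.

\emph{Inequality \eqref{eq:second}.}
If $p=n$, then $Q=\emptyset$ and $\bU=\bS$, so equality holds. Let $p<n$. Relabeling elements within $P$ and within $Q$ preserves the joint distribution of $(\bS,\bU)$. Hence $\Pr(i\in\bU\mid\bS=S)$ has one value $\alpha$ for all pairs $(i,S)$ with $i\in S$, and one value $\beta$ for all pairs with $i\in Q$. It is zero for $i\in P\setminus S$. Its average over $S$ is $\Pr(i\in\bU)=k/n$. Taking $i\in P$ gives $\frac kp\alpha=\frac kn$, and taking $i\in Q$ gives $\beta=\frac kn$. Thus
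\begin{align}\label{eq:marg}
\Pr(i\in\bU\mid\bS=S)=
\begin{cases}
p/n,& i\in S,\\
k/n,& i\in Q.
\end{cases}
\end{align}

Now fix $S$, and let $m$ be given by Lemma~\ref{lem:chain} for $f$ and $W=S\cup Q$. Since $Q=W_{>p}$ and $W=W_{>0}$, we have $m(Q)=f(Q)$ and $m(S)=m(W)-m(Q)=f(S\mid Q)$. Therefore
\begin{align}
\E[f(\bU)\mid\bS=S]&\ge\E[m(\bU)\mid\bS=S]\label{eq:key}\\
&=\frac kn\,f(Q)+\frac pn\,f(S\mid Q),\label{eq:value}
\end{align}
where \eqref{eq:key} uses $\bU\subseteq W$ and \eqref{eq:value} uses \eqref{eq:marg}. Averaging over $S$ and multiplying by $n/k$ proves \eqref{eq:second}.

\emph{Equivalence of (a) and (b).}
Equality in \eqref{eq:second} means equality in \eqref{eq:key} for every $S$. Given $\bS=S$, each $k$-subset $U$ of $W=S\cup Q$ has positive probability: list $U$ first, then $S\setminus U$, then the rest. So equality in \eqref{eq:key} means that $f=m$ on all $k$-subsets of $W$. Since $|W|>k$, part~2 of the lemma shows that this is equivalent to modularity of $f$ on $W$.

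\emph{Equivalence of (b) and (c).}
Condition (b) implies (c), because every $A\subseteq P$ with $|A|\le k$ lies in a $k$-subset of $P$. Conversely, consider $d(A)=\sum_{i\in A}f(i)-f(A)$. This function is nondecreasing, since adding $i\notin A$ changes it by $f(i)-f(i\mid A)\ge0$. Under (c), $d(S\cup Q)=0=d(\emptyset)$ for every $k$-subset $S$ of $P$. So $d$ vanishes on all subsets of $S\cup Q$, which is (b). \qed

\section{Proof of Theorem~\ref{thm:szasz}}\label{app:szasz}
Put $f(A)=\ln|K(A)|$, and write $K$ as the Gram matrix of linearly independent vectors $v_1,\ldots,v_n$. For $i\notin A$, the Schur complement $|K(A\cup\{i\})|/|K(A)|$ is the squared distance from $v_i$ to the span of $\{v_j:j\in A\}$. It cannot increase as $A$ grows, so $f$ satisfies \eqref{eq:cond}. Adding the elements of $A\setminus B$ one at a time to both $A\cap B$ and $B$ then gives \eqref{eq:sub}. Thus Theorem~\ref{thm:main} applies, and exponentiating yields \eqref{eq:det1} and \eqref{eq:det2}, with the stated identities.

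Since $|K(\{i,j\})|=K_{ii}K_{jj}-|K_{ij}|^2$ for $i\ne j$, the function $f$ is modular on $W$ if and only if $K(W)$ is diagonal. Schur's determinant formula gives $f(A\mid Q)=\ln|M(A)|$ for $A\subseteq P$. By the same reasoning, $f(\cdot\mid Q)$ is modular on $P$ if and only if $M$ is diagonal. This settles equality in \eqref{eq:det1} for $k<p$.

For $p<n$, condition (b) shows that \eqref{eq:det2} is an equality if and only if $K(S\cup Q)$ is diagonal for every $k$-subset $S$ of $P$. If $k=1$, this says that $K(P,Q)=0$ and $K(Q)$ is diagonal. If $k\ge2$, every pair of indices lies in some $S\cup Q$, so it says that $K$ is diagonal. \qed

\end{document}
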